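# The price of equalizing the index: boundary bias and a critical dimension for generalized partially linear single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the index covariates of a generalized partially linear single-index model lie in a $d$-dimensional ball, an established recipe makes the index nearly uniform with a Beta distribution function and then fits a spline with equally spaced knots. We ask what this step costs. We assume a canonical link, smooth model components, a covariate density that is positive on the ball, splines of order at least three, and a deterministic spline dimension $N\to\infty$ with $N\le n^{1/2-\delta}$. The transformation makes even a linear single-index link singular at the two poles of the ball. As a result, the profile score has a bias of order $N^{-(d+5)/(d+1)}$, whose constant we compute. When the constant is nonzero, as it is in simple linear and logistic models, the coefficient estimators are efficient if and only if $n^{(d+1)/(2d+10)}\ll N\ll n^{1/3}$. Hence some $N$ gives efficiency exactly when $d\le6$, and no $N$ in our range gives root-$n$ consistency when $d\ge8$. The bias also contradicts an earlier root-$n$ theorem in every dimension $d\ge2$. Lowering the Beta parameter from $(d+1)/2$ to $(d+1)/3$ and taking $N\asymp n^{1/3}/\log n$ restores efficiency in every fixed dimension.

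*Keywords:* Beta transformation; boundary bias; curse of dimensionality; polynomial splines; quasi-likelihood; single-index model

## 1. Introduction

The generalized partially linear single-index model (GPLSIM) of Carroll, Fan, Gijbels and Wand [3] relates a mean response to an unknown function of one linear index and to further linear terms. Only a univariate function is estimated, so convergence rates should not depend on the number $d$ of covariates in the index.

Wang and Cao [16] fit the model by quasi-likelihood and regression splines, with covariates in a ball. The index then has little mass near the ends of its range, whereas spline theory asks for a density bounded below. Following Wang and Yang [17], they apply the Beta$\{(d+1)/2,(d+1)/2\}$ distribution function to the index and place equally spaced knots on the new scale; see also [15]. This equalizes the design in all directions at once. It also changes the function to be estimated, an effect that seems not to have been studied. Is the transformed estimator still efficient?

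The answer depends on $d$. On the new scale, a link with nonzero slope at an endpoint behaves like $t^{2/(d+1)}$. The approximation error concentrates at the poles $\pm\alpha_0$ of the ball, where $\alpha_0$ is the true direction. The estimator is therefore pushed to turn the poles toward regions with fewer data. We compute this bias exactly. More knots reduce it, but beyond $n^{1/3}$ knots they inflate the variance. The two requirements collide at $d=7$.

These conclusions hold for canonical links, smooth models with a design density positive on the ball, a nonzero bias constant, and deterministic spline dimensions up to $n^{1/2-\delta}$. We treat a family of Beta$(a,a)$ transformations and show that, within it, efficiency is attainable exactly when $a<(d+5)/3$. This gives a simple repair.

Earlier theory does not detect the effect. The theorems of [16] assume both a smooth link and an index density bounded below. For our designs the second assumption fails before the transformation, and the first generally fails after it. The root-$n$ theorem of [17] does concern the transformed estimator, and Section 6 gives a counterexample to it. Andresen [1,2] bounds the sieve bias from above and obtains normality for $N=o(n^{1/5})$, after discarding the observations near the boundary. Kuchibhotla and Patra [14] obtain efficiency with smoothing splines on the original scale.

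Several ingredients are familiar. That $t^\nu$ is poorly approximated on equally spaced knots is classical [5]. A product of two approximation errors drives the bias in partially linear models [7], and it supplies part of our constant. The quadratic term that limits $N$ from above is of the kind studied in many-terms asymptotics [4], and we claim no novelty for that mechanism. Our contribution is the bias at the poles, its exact form, and the resulting thresholds in $d$ and $a$.

Sections 2 and 3 introduce the model and the estimator. Section 4 states the asymptotic results, and Section 5 applies them to the choice of transformation and knots. Section 6 gives examples, and Section 7 concludes. Conditions and proofs are in the Appendix.

## 2. Generalized partially linear single-index models on a ball

Let $X$ take values in the closed unit ball $\Omega\subset\mathbb R^d$, $d\ge2$, and let $Z\in\mathbb R^{d_2}$, where $Z$ may be absent. For a known convex function $\mathcal B$ with $\mu=\mathcal B'$, suppose that
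$$E(Y|X,Z)=\mu(m_0),\qquad \operatorname{Var}(Y|X,Z)=\sigma^2\mathcal B''(m_0),\qquad m_0=\eta_0(\alpha_0^\top X)+\beta_0^\top Z .$$
Here $\|\alpha_0\|=1$ and the first coordinate of $\alpha_0$ is positive. The Gaussian, logistic and Poisson models are included. Put $\varepsilon=Y-\mu(m_0)$, $\rho=\mathcal B''(m_0)$ and $\rho_3=\mathcal B'''(m_0)$.

Let the columns of $J$ be an orthonormal basis of $\alpha_0^\perp$, and set $U=\alpha_0^\top X$ and $V=J^\top X$. Near $\alpha_0$ we use the coordinates
$$\alpha(\tau)=\alpha_0\cos\|\tau\|+J\tau\,\frac{\sin\|\tau\|}{\|\tau\|},\qquad \theta=(\tau,\beta),\qquad\theta_0=(0,\beta_0).$$
Define
$$\Upsilon(u)=\frac{E(\rho V|U=u)}{E(\rho|U=u)},\qquad \Gamma(u)=\frac{E(\rho Z|U=u)}{E(\rho|U=u)},\qquad \xi=\binom{\eta_0'(U)V}{Z},\qquad \bar\xi=\binom{\eta_0'\Upsilon}{\Gamma}.$$
Let $\xi^*=\xi-\bar\xi(U)$ and $D=E(\rho\,\xi^*\xi^{*\top})$. For exponential family responses, $\sigma^2D^{-1}$ is the semiparametric variance bound [3,16]. We call $\hat\theta$ *efficient* if $\sqrt n(\hat\theta-\theta_0)$ converges in law to $\mathcal N(0,\sigma^2D^{-1})$.

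## 3. Estimation method

Let $W_i=(X_i,Z_i,Y_i)$, $1\le i\le n$, be independent copies of $W=(X,Z,Y)$. Write $\mathbb P_n$ for their empirical measure and $P$ for their law. For $1\le a\le(d+1)/2$, let
$$F(u)=c_a\int_{-1}^u(1-y^2)^{a-1}dy,$$
with $c_a$ chosen so that $F(1)=1$. The *equalizing* choice of [16,17] is $a=(d+1)/2$. Three exponents will recur:
$$\nu=\frac1a,\qquad q=\frac{d+1}{2a},\qquad \kappa=2\nu+q=\frac{d+5}{2a}.$$

Let $\mathcal S_n$ be the space of splines of order $r$ on $[0,1]$ with equally spaced simple knots at distance $h$. Its dimension is $N=h^{-1}+r-1$, and $B=(B_1,\dots,B_N)^\top$ denotes a B-spline basis. The quasi-likelihood is
$$\ell_n(\theta,s)=\mathbb P_n\{Ym_{\theta,s}-\mathcal B(m_{\theta,s})\},\qquad m_{\theta,s}=s\{F(\alpha^\top X)\}+\beta^\top Z,\quad s\in\mathcal S_n .$$

A *consistent root* is a sequence $(\hat\theta,\hat s)$ that is a stationary point of $\ell_n$ with probability tending to one, and for which $\hat\theta\to\theta_0$ in probability. Stationary points are the fixed points of the Fisher scoring iteration of [16]. The link estimator is $\hat\eta=\hat s\circ F$.

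Conditions (C1)–(C5) of Appendix A.1 ask for smooth components, a design density positive on $\Omega$, errors with all moments, $r\ge3$ with $2r>\kappa$, and a deterministic $N\to\infty$ with $N^{1+q}\le n^{1-\delta}$.

**Proposition 1.** *Assume (C1)–(C5). Maximize $\ell_n$ over unit vectors $\alpha$ with $\alpha_1\ge0$, over $\beta$ in a compact neighborhood of $\beta_0$, and over $\|s\|_\infty\le L$, where $L>\|\eta_0\|_\infty$. The maximizer is a consistent root.*

The results below hold for every consistent root.

## 4. Asymptotic properties of the estimators

Let $v_k$ be the volume of the unit ball of $\mathbb R^k$. Let $\mathcal S_\infty$ be the splines of order $r$ on $[0,\infty)$ with simple knots at the positive integers. Define
$$\mathcal I=\inf_{s\in\mathcal S_\infty}\int_0^\infty\{y^\nu-s(y)\}^2y^{q-1}dy,\qquad A=\frac{v_{d-1}}{8a}\Big(\frac{2a}{c_a}\Big)^{\kappa}\mathcal I .$$
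The constant $A$ is finite because $2r>\kappa$ (Lemma A.2). It is positive for $a>1$, since $y^\nu$ is then not a polynomial on $[0,1]$. With $f_X$ the density of $X$, put
$$w(x)=f_X(x)E(\rho|X=x).$$

### 4.1. The nonparametric component

Write $\langle g_1,g_2\rangle=E\{\rho\,g_1(U)g_2(U)\}$, with norm $\|\cdot\|_\rho$.

**Theorem 1.** *Under (C1)–(C5),*
$$\|\hat\eta-\eta_0\|_\rho^2=Ah^\kappa\sum_\pm w(\pm\alpha_0)\eta_0'(\pm1)^2+\frac{\sigma^2N}{n}+o_P\Big(h^\kappa+\frac Nn\Big).$$

Take the equalizing choice of $a$, and suppose that $\eta_0'$ does not vanish at both endpoints. The smallest order of the squared error is then $n^{-(d+5)/(2d+6)}$, whatever the spline order. The approximation loss is common to all equalizing transformations.

**Proposition 2.** *Assume (C1), (C2) and $\eta_0'(-1)\ne0$. Let $\tilde F$ be any increasing homeomorphism of $[-1,1]$ onto $[0,1]$ for which $\tilde F(U)$ has a density bounded away from zero and infinity. Then, for some $c>0$ and all small $h$,*
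$$\inf_{s\in\mathcal S_n}\|\eta_0-s\circ\tilde F\|_\rho^2\ge ch^{(d+5)/(d+1)}.$$

### 4.2. The parametric components

The bias constant is $b=(b_\tau,b_\beta)$, where
$$b_\tau=-A\,\frac{d+5}{2(d+1)}\sum_\pm\pm\,\eta_0'(\pm1)^2J^\top\nabla w(\pm\alpha_0),\tag{4.1}$$
$$b_\beta=A\sum_\pm\Big[w(\pm\alpha_0)\eta_0'(\pm1)\Gamma'(\pm1)-\tfrac12\eta_0'(\pm1)^2f_X(\pm\alpha_0)E\{\rho_3(Z-\Gamma(\pm1))|X=\pm\alpha_0\}\Big].\tag{4.2}$$
With $T=F(U)$ and $G_0=E\{\rho B(T)B(T)^\top\}$, let
$$Q_n=\frac1{n^2}\sum_{i\ne k}\varepsilon_i\varepsilon_k\,F'(U_i)V_i\;B'(T_i)^\top G_0^{-1}B(T_k),\qquad r_n=\frac1{\sqrt n}+h^\kappa+\frac{N^{3/2}}n .$$
Write $Q_n^+=(Q_n,0)$ for this vector padded with $d_2$ zeros.

**Theorem 2.** *Assume (C1)–(C5).*

*(a) The eigenvalues of $\Xi_n=n^2N^{-3}\operatorname{Var}(Q_n)$ are bounded away from zero and infinity. The vectors $\sqrt n\,\mathbb P_n\varepsilon\xi^*$ and $nN^{-3/2}\Xi_n^{-1/2}Q_n$ converge jointly to independent $\mathcal N(0,\sigma^2D)$ and $\mathcal N(0,I)$ vectors.*

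*(b) If also $N^{5/2}\le n^{1-\delta}$, then*
$$D(\hat\theta-\theta_0)=\mathbb P_n\varepsilon\xi^*+h^\kappa b+Q_n^++o_P(r_n).$$
*If moreover $b\neq0$, then $\|\hat\theta-\theta_0\|/r_n$ is bounded away from zero and infinity in probability.*

### 4.3. When the information bound is attained

**Theorem 3.** *Assume (C1)–(C5) and $b\ne0$.*

*(a) $\hat\theta$ is efficient if and only if $n^{1/(2\kappa)}\ll N\ll n^{1/3}$.*

*(b) $\hat\theta$ is root-$n$ consistent if and only if $n^{1/(2\kappa)}\lesssim N\lesssim n^{1/3}$.*

*(c) If $\sqrt n\,r_n\to\infty$, then $\sqrt n\|\hat\theta-\theta_0\|\to\infty$ in probability.*

*The sufficiency statements in (a) and (b) also hold when $b=0$.*

## 5. Selection of the transformation and the knots

For the equalizing transformation, $q=1$ and $\kappa=(d+5)/(d+1)\le7/3$. Substituting in Theorems 1–3 gives the following.

**Corollary 1.** *Assume (C1)–(C3), $a=(d+1)/2$, $r\ge3$ and $b\ne0$. Let $N\to\infty$ be deterministic with $N\le n^{1/2-\delta}$.*

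1. *For $d\le6$, $\hat\theta$ is efficient exactly when $n^{(d+1)/(2d+10)}\ll N\ll n^{1/3}$.*
2. *For $d=7$, $\hat\theta$ is never efficient. It is root-$n$ consistent exactly when $N\asymp n^{1/3}$.*
3. *For $d\ge8$, $\sqrt n\|\hat\theta-\theta_0\|\to\infty$ in probability for every $N$. Among sequences with $N\le n^{2/5-\delta'}$ for some $\delta'>0$, the best rate is $n^{-2(d+5)/(5d+13)}$.*
4. *At the order $N\asymp n^{(d+1)/(2d+6)}$ that is best for the link, $\hat\theta$ is efficient for $d=2$, root-$n$ consistent but inefficient for $d=3$, and not root-$n$ consistent for $d\ge4$.*
5. *If $N=O(n^{1/5})$, then $\sqrt n\|\hat\theta-\theta_0\|\to\infty$ in probability for every $d\ge2$.*

Part 4 contrasts with kernel estimation, where one bandwidth serves both the link and the index [12]. Part 5 covers the rule $N\asymp n^{1/(2r)}\log n$ of [16] for every $r\ge3$.

The window in Theorem 3(a) is nonempty exactly when $\kappa>3/2$. It then contains sequences satisfying (C5), because $1+q<2\kappa$. This proves the next result.

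**Corollary 2.** *Assume (C1)–(C4). If $b\ne0$, some sequence $N$ satisfying (C5) makes $\hat\theta$ efficient if and only if $a<(d+5)/3$. For $a=(d+1)/3$, any $r\ge3$ and any $b$, the estimator is efficient whenever*
$$n^{(d+1)/(3d+15)}\ll N\ll n^{1/3}.$$
*In particular, $N\asymp n^{1/3}/\log n$ works in every fixed dimension $d\geq2$.*

## 6. Examples

### 6.1. A linear model

Let $Y=X_1+\varepsilon$ with independent standard normal errors, and let $X$ have density $(1+x_1x_2)/v_d$ on $\Omega$. Then $\alpha_0=e_1$ and $\eta_0(u)=u$. With $J=(e_2,\dots,e_d)$, formula (4.1) gives
$$b=-\frac{(d+5)A}{(d+1)v_d}\,(1,0,\dots,0)^\top ,$$
which is nonzero for $a>1$.

Theorem 2 of [17], in the arXiv version, asserts root-$n$ asymptotic normality of the least squares estimator with cubic splines, $a=(d+1)/2$ and $n^{1/6}\ll N\ll n^{1/5}(\log n)^{-2/5}$. After relabeling coordinates, this example satisfies its Assumptions A1–A6. In particular, the risk has Hessian $2D$, and its minimum is well separated by the argument in Appendix A.7.

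If that theorem held, the estimator would be a consistent root, and part 5 of Corollary 1 would give a contradiction. The theorem therefore fails for every $d\ge2$. The step that breaks is the $O(h^4)$ approximation in Proposition 2.1 of [17]: the transformed link is not four times differentiable on $[0,1]$.

### 6.2. A logistic model

In generalized models a symmetric design does not remove the bias. Take the logit link, $X$ uniform on $\Omega$, and a scalar $Z$ independent of $X$. Then $b_\tau=0$ and $D$ is block diagonal. Since $\rho_3=\rho\{1-2\mu(m_0)\}$ and
$$\Gamma'(u)=\eta_0'(u)\,\frac{E\{\rho_3(Z-\Gamma(u))|U=u\}}{E(\rho|U=u)},$$
formula (4.2) becomes
$$b_\beta=-\frac A{v_d}\sum_\pm\eta_0'(\pm1)^2E\{\rho\,\mu(m_0)(Z-\Gamma(\pm1))|X=\pm\alpha_0\}.$$
Each expectation is a positive multiple of a covariance between $Z$ and $\mu(m_0)$, and so has the sign of $\beta_0$. Thus $b\ne0$ whenever $a>1$, $\beta_0\ne0$, and $\eta_0'$ does not vanish at both endpoints. The bias shrinks $\hat\beta$ toward zero: the approximation error acts like an omitted covariate [8].

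## 7. Conclusions and discussion

Under our conditions, equalizing the index brings back a dependence on dimension that the model was designed to remove. The loss comes from the two poles, and a milder transformation removes it for the coefficients.

We have not treated data-driven knots, spline dimensions above $n^{1/2-\delta}$, or noncanonical links. Our design condition is the one under which the Beta transformation equalizes, and it excludes the cube used in the simulations of [16]. The results are asymptotic, and we make no claim about the size of the bias in a given sample.

## Appendix

### A.1. Assumptions

- **(C1)** $\mathcal B\in C^\infty(\mathbb R)$ with $\mathcal B''>0$, and $\eta_0\in C^\infty[-1,1]$ is not constant.
- **(C2)** $Z$ is bounded and $\operatorname{Var}(Z)$ is nonsingular. Given $Z=z$, $X$ has a density $f(x|z)$ on $\Omega$ that is bounded away from zero. This density and each of its derivatives in $x$ are bounded uniformly in $(x,z)$.
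- **(C3)** $\sigma^2>0$, and $E(|\varepsilon|^k|X,Z)$ is bounded for every $k$.
- **(C4)** $1\le a\le(d+1)/2$, $r\ge3$ and $2r>\kappa$.
- **(C5)** $N$ is deterministic, $N\to\infty$, and $N^{1+q}\le n^{1-\delta}$ for some $\delta>0$.

By (C2), the law of $(X,Z)$ is comparable to $dx\,dP_Z$. Hence a linear combination of the coordinates of $\xi$ is a function of $U$ only if it is trivial, and $D$ is positive definite.

Choose coordinates with $\alpha_0=e_1$ and write $x=(u,v)$. An integral without a differential is taken against $dx\,dP_Z(z)$, with splines evaluated at $t=F(u)$. Put
$$\bar t=\min(t,1-t),\qquad M=N^q,\qquad\Delta=\|\theta-\theta_0\|,\qquad\Theta_0=\{\Delta\le c_0\},$$
for a small constant $c_0$. Dots denote total derivatives in $\theta$, taken one coordinate at a time. Matrix norms are operator norms.

Fix a compact interval containing all values $y+\beta^\top z$ with $|y|\le\|\eta_0\|_\infty+1$ and $\|\beta-\beta_0\|\le1$. In Sections A.2–A.6 we modify $\mathcal B$ outside this interval so that $c\le\mathcal B''\le C$ and the higher derivatives are bounded. Lemma A.6 shows that this does not affect the estimator.

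### A.2. Spline approximation at the poles

As $\bar t\to0$, we have $1-|u|\sim k_a\bar t^{\,\nu}$ with $k_a=\frac12(2a/c_a)^\nu$. The image of Lebesgue measure on $\Omega$ under $t=F(u)$ has density
$$\lambda(t)=v_{d-1}c_a^{-1}(1-u^2)^{(d+1)/2-a}\sim\lambda_a\bar t^{\,q-1},\qquad\text{where }\ \lambda_ak_a^2\,\mathcal I=A .$$

Let $\pi_j=h^q\min(j,N+1-j)^{q-1}$. This is comparable to the $\lambda$-mass of the support of $B_j$, and $\pi_j\ge c/M$. Normalize $B_j$ to be $\pi_j^{-1/2}$ times the usual B-spline. Call a symmetric matrix *regular* if it has bandwidth at most $r$ and eigenvalues in a fixed interval $[c,C]$ with $c>0$. Put $\mathcal E(t)=(1+\bar t/h)^{\nu-r}$.

The next lemma is a weighted form of the stability of spline projections; compare [13].

**Lemma A.1.** *Let $\omega(x,z)$ be bounded away from zero and infinity.*

*(i) The matrix $\int\omega BB^\top$ is regular.*

*(ii) If $G$ is regular and $|y_j|\le p_j$, where $p_j\le C(1+|j-k|)^Cp_k$ for all $j,k$, then $|(G^{-1}y)_j|\le C'p_j$.*

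*(iii) If $s\in\mathcal S_n$ and $\int\omega sB=\int gB$ with $|g|\le C_1\mathcal E+C_2$, then $|s|+h|s'|\le C(C_1\mathcal E+C_2)$.*

*Proof.* On a knot interval $I$, polynomials of degree below $r$ satisfy $\int_Ip^2\lambda\,dt\asymp\sup_Ip^2\int_I\lambda\,dt$. Also, $\sup_I|s|$ is comparable to the largest coefficient of the usual B-splines that do not vanish on $I$. This gives (i).

By [6], a regular matrix satisfies $|(G^{-1})_{jk}|\le Ce^{-c|j-k|}$, which gives (ii). For (iii), take $p_j$ proportional to $\pi_j^{1/2}$ times the supremum of $C_1\mathcal E+C_2$ on the support of $B_j$. ∎

Let $g$ be smooth on $[-1,1]$ and $\varphi=g\circ F^{-1}$. Repeated differentiation gives $|\varphi^{(k)}|\le C\bar t^{\,\nu-k}$ for $1\le k\le r$. Apply a local quasi-interpolant [5, Chapter XII], comparing $\varphi$ with a constant on the first and last few intervals and with a Taylor polynomial elsewhere. This yields $s^\circ\in\mathcal S_n$ with
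$$|\varphi-s^\circ|\le Ch^\nu\mathcal E,\qquad \bar t^{\,1-\nu/2}|\varphi'-s^{\circ\prime}|\le Ch^{\nu/2}.\tag{A.1}$$
Let $\Pi$ be the $\langle\cdot,\cdot\rangle$-projection onto $\{s\circ F:s\in\mathcal S_n\}$.

**Lemma A.2.** *For smooth $g,g_1,g_2$,*
$$h^{-\kappa}\langle g_1-\Pi g_1,\,g_2-\Pi g_2\rangle\to A\sum_\pm w(\pm e_1)g_1'(\pm1)g_2'(\pm1).$$
*If $s\in\mathcal S_n$ satisfies $\|g-s\circ F\|_\rho^2=\|g-\Pi g\|_\rho^2+o(h^\kappa)$, then the measures $h^{-\kappa}(g-s\circ F)^2(u)\,dx$ on $\Omega$ converge weakly to point masses $Ag'(\pm1)^2$ at $\pm e_1$.*

*Proof.* Locally uniformly in $y\geq 0$,
$$h^{-\nu}\{\varphi(hy)-\varphi(0)\}\to k_ag'(-1)y^\nu .$$
Let $\mathcal I_L$ be the infimum defining $\mathcal I$ with the integral restricted to $[0,L]$. For any splines $s$, the contribution of $\{t\le Lh\}$ to $h^{-\kappa}\|g-s\circ F\|_\rho^2$ has lower limit at least $\lambda_ak_a^2\mathcal I_L\,w(-e_1)g'(-1)^2$. The same holds at the other pole. Moreover, $\mathcal I_L\uparrow\mathcal I$, because bounded sets of splines on a fixed interval are relatively compact and a diagonal argument applies.

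For the upper bound, use (A.1) to pass to a subsequence along which $h^{-\nu}(\varphi-s^\circ)(hy)$ converges locally uniformly. The limit is $k_ag'(-1)y^\nu-s_\infty(y)$ for some $s_\infty\in\mathcal S_\infty$. The sequence is dominated by $C(1+y)^{\nu-r}$, which lies in $L_2(y^{q-1}dy)$ because $2r>\kappa$. Taking $g(u)=u$ shows that $\mathcal I<\infty$.

Every square-integrable member of $\mathcal S_\infty$ is a limit of compactly supported ones, by truncation of its B-spline expansion. Add such a spline, rescaled, to $s^\circ$ at each end. Dominated convergence gives
$$\limsup h^{-\kappa}\|g-\Pi g\|_\rho^2\le A\sum_\pm w(\pm e_1)g'(\pm1)^2 .$$
The two lower bounds exhaust this total, and the sets $\{\bar t\le Lh\}$ shrink to the poles. This proves the weak convergence and the case $g_1=g_2$. Polarization gives the rest. ∎

We also need the behavior of conditional means at the poles. Let $g(u,v)$ be smooth on $\Omega$, extended smoothly to $\mathbb R^d$. Write $\nabla_v^2$ for the Laplacian in $v$. The divergence theorem gives
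$$\frac{\partial}{\partial p}\int_{\|y\|\le1}(1-\|y\|^2)^l\,g(u,\sqrt p\,y)\,dy=\frac1{4(l+1)}\int_{\|y\|\le1}(1-\|y\|^2)^{l+1}\,\nabla_v^2g(u,\sqrt p\,y)\,dy .$$
Iterating and setting $p=1-u^2$ shows that the average of $g(u,\cdot)$ over a slice of $\Omega$ is smooth on $[-1,1]$. Its derivative at $\pm1$ is $\partial_ug\mp\nabla_v^2g/(d+1)$, evaluated at $\pm e_1$. Hence $\bar\xi$ is smooth. Taking $g=v_jw$ gives
$$\Upsilon(\pm1)=0,\qquad \Upsilon'(\pm1)=\mp\frac2{d+1}\,\frac{\nabla_vw}{w}(\pm e_1).\tag{A.2}$$

### A.3. The best spline approximation and its bias

Let $\mathcal D(m,m')=\mathcal B(m)-\mathcal B(m')-\mu(m')(m-m')$ and $K(\theta,s)=E\mathcal D(m_{\theta,s},m_0)$. Then $E\ell_n=\text{const}-K$.

The main device is to rotate the design and leave the spline fixed. (Rotations are used for population scores under Gaussian designs in [18].) Let
$$O_\tau=\exp\begin{pmatrix}0&-\tau^\top\\ \tau&0\end{pmatrix},$$
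so that $O_\tau e_1=\alpha(\tau)$. Since $\Omega$ is rotation invariant,
$$K(\theta,s)=\int k(\theta,s),\qquad k(\theta,y)=\mathcal D\{y+\beta^\top z,\ m_0(O_\tau x,z)\}\,f(O_\tau x|z).\tag{A.3}$$
Thus no derivative of $s$ appears when $K$ is differentiated in $\theta$. We have $k_{yy}\asymp1$. At $\theta=\theta_0$ and $y=\eta_0(u)$,
$$k_y=0,\qquad k_{yy}=\rho f,\qquad k_{y\theta}=\rho\xi f,\qquad k_{\theta\theta}=\rho\xi\xi^\top f.\tag{A.4}$$

By strong convexity, $K(\theta,\cdot)$ has a unique minimizer $\tilde s_\theta\in\mathcal S_n$, which is smooth in $\theta$. Define
$$K_N(\theta)=K(\theta,\tilde s_\theta),\quad \tilde m=m_{\theta,\tilde s_\theta},\quad R=Y-\mu(\tilde m),\quad T_\theta=F(\alpha(\tau)^\top X),\quad B_\theta=B(T_\theta),$$
$$G_\theta=E\{\mathcal B''(\tilde m)B_\theta B_\theta^\top\},\qquad \Sigma_\theta=E(R^2B_\theta B_\theta^\top).$$
From now on $\varphi=\eta_0\circ F^{-1}$.

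**Lemma A.3.** *The following hold uniformly over $\Theta_0$ and over the arguments of the functions.*

*(a) $\tilde s_\theta=\varphi+O(h^\nu+\Delta)$, $\ \dot{\tilde s}_\theta=-\bar\xi\circ F^{-1}+O(h^\nu+\Delta)$, and $\ddot{\tilde s}_\theta=O(1)$.*

*(b) $\dot{\tilde m}=\xi^*+O(h^{\nu/2}+N\Delta)$, and $\dot{\tilde m}$ is $O(N^2)$-Lipschitz in $\theta$.*

*(c) $\ddot K_N=D+O(h^\nu+\Delta)$.*

*(d) $\|\dot G_\theta\|+\|\dot\Sigma_\theta\|=O(1)$, and $\|G_\theta-G_0\|+\|\Sigma_\theta-\sigma^2G_0\|=O(h^\nu+\Delta)$.*

*Proof.* (a) The normal equation is $\int k_y(\theta,\tilde s_\theta)B=0$. By the mean value theorem,
$$k_y(\theta,\tilde s_\theta)=k_y(\theta,s^\circ)+\omega(\tilde s_\theta-s^\circ),\qquad\omega\asymp1 .$$
By (A.1) and (A.4), $|k_y(\theta,s^\circ)|\le C(h^\nu\mathcal E+\Delta)$. Lemma A.1(iii) gives
$$|\tilde s_\theta-s^\circ|+h|\tilde s_\theta'-s^{\circ\prime}|\le C(h^\nu\mathcal E+\Delta).\tag{A.5}$$

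Differentiating the normal equation yields $\int(k_{y\theta}+k_{yy}\dot{\tilde s}_\theta)B=0$. Choose a spline $s_1=\bar\xi\circ F^{-1}+O(h^\nu)$. Since $\int\rho(\xi-\bar\xi)fB=0$, (A.4) shows that $\int k_{yy}(\dot{\tilde s}_\theta+s_1)B=\int gB$ for some $g=O(h^\nu+\Delta)$. Lemma A.1(iii) gives the second claim. One more differentiation gives the third.

(b) The vector $\dot\alpha$ is orthogonal to $\alpha$, so $|\dot\alpha^\top X|^2\le C\{1-(\alpha^\top X)^2\}$. Therefore $|\dot T_\theta|\le C\bar T_\theta^{\,1-\nu/2}$, and $\ddot T_\theta$ is bounded because $a\ge1$. By (A.1) and (A.5),
$$\tilde s_\theta'(T_\theta)\dot T_\theta=\varphi'(T_\theta)\dot T_\theta+O(h^{\nu/2}+N\Delta).$$
The first term on the right is the derivative of $\eta_0(\alpha(\tau)^\top X)$, which is $\eta_0'(U)V+O(\Delta)$. Combining this with (a) gives the expansion. The Lipschitz bound follows from (a), $r\geq3$, and the inequality $\|s^{(l)}\|_\infty\le CN^l\|s\|_\infty$ on $\mathcal S_n$.

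(c) We have $\ddot K_N=\int(k_{\theta\theta}+k_{y\theta}\dot{\tilde s}_\theta^\top)$. Now apply (A.4) and (a).

(d) After rotation, both matrices have the form $\int g_\theta BB^\top$. The weights $g_\theta$ are smooth functions of $\theta$ and $\tilde s_\theta$. By (a), they have bounded derivatives in $\theta$ and lie within $O(h^\nu+\Delta)$ of $\rho f$ and $\sigma^2\rho f$, respectively. Apply Lemma A.1(i). ∎

**Lemma A.4.** $\dot K_N(\theta_0)=-h^\kappa\{b+o(1)\}$.

*Proof.* Put $e=\tilde s_{\theta_0}\circ F-\eta_0=O(h^\nu)$ and
$$e_\mu=\mu(m_0+e)-\mu(m_0)=\rho e+\tfrac12\rho_3e^2+O(|e|^3).$$
The normal equations say that
$$\int e_\mu sf=0\quad\text{for all }s\in\mathcal S_n.\tag{A.6}$$
Thus $\tilde s_{\theta_0}$ is the projection of $\varphi$ for a weight $\rho f\{1+O(h^\nu)\}$, and the second part of Lemma A.2 applies to it. For every bounded $g$ that is continuous in $x$ uniformly in $z$,
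$$h^{-\kappa}\int e^2g\to A\sum_\pm\eta_0'(\pm1)^2\int g(\pm e_1,z)\,dP_Z(z).\tag{A.7}$$

By the envelope theorem and (A.3), the $\beta$-block of $\dot K_N(\theta_0)$ is $\int e_\mu zf$, and its $\tau$-block is
$$\int\rho e\,\eta_0'vf+\int\mathcal D(m_0+e,m_0)\,(u\nabla_vf-v\,\partial_uf).$$
Terms of size $e^2\|v\|$ or $|e|^3$ integrate to $o(h^\kappa)$ by (A.7). Hence
$$\dot K_N(\theta_0)=\int e_\mu\xi f+\binom{\frac12\int\rho e^2u\nabla_vf}{0}+o(h^\kappa).$$

Split $\xi=\xi^*+\bar\xi$. Since $\int\rho e\xi^*f=0$, the first part contributes $\frac12\int\rho_3e^2\xi^*f+o(h^\kappa)$. By (A.6), the second contributes
$$\int e_\mu(\bar\xi-\Pi\bar\xi)f=-\langle\eta_0-\Pi\eta_0,\ \bar\xi-\Pi\bar\xi\rangle+o(h^\kappa).$$
Evaluate these terms by (A.7) and Lemma A.2. The $\beta$-block of the limit is $-b_\beta$.

The $\tau$-block of $\xi^*$ vanishes at the poles, and $\int\rho\nabla_vf\,dP_Z=\nabla_vw$. By (A.2), the $\tau$-block of the limit is
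$$A\Big(\frac2{d+1}+\frac12\Big)\sum_\pm\pm\,\eta_0'(\pm1)^2\nabla_vw(\pm e_1)=-b_\tau .\qquad∎$$

### A.4. A uniform expansion of the score

Write $\zeta_n(\theta)\prec p_n(\theta)$, or $\zeta_n=O_\prec(p_n)$, if $\sup_{\Theta_0}|\zeta_n|/p_n=O_P(n^\epsilon)$ for every $\epsilon>0$. For any $c>0$,
$$O_\prec(h^cn^{-1/2})=o_P(n^{-1/2}+h^\kappa),\qquad O_\prec(N^{1/2}/n)=o_P(N/n+h^\kappa).\tag{A.8}$$
Indeed, either $h\le n^{-1/(4\kappa)}$, in which case every positive power of $h$ is polynomially small, or $h^\kappa>n^{-1/4}$.

Let $I_j$ indicate that $T_\theta$ or $T_{\theta_0}$ lies in the support of $B_j$. Call a vector $\zeta(W)\in\mathbb R^N$ *local* if $|\zeta_j|\le C(1+|\varepsilon|)\pi_j^{-1/2}I_j$. Since $EI_j\le C\pi_j$ and $\sum_jI_j\le C$, local vectors satisfy
$$\|E\zeta\zeta^\top\|\le C,\qquad\|\zeta\|^2\le CM(1+|\varepsilon|)^2,\qquad E\|\zeta\|^4\le CMN.\tag{A.9}$$
For a deterministic matrix $\mathbf C$, put
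$$\mathcal U(\zeta,\mathbf C,\zeta')=n^{-2}\sum_{i\ne k}\zeta(W_i)^\top\mathbf C\zeta'(W_k).$$

**Lemma A.5.** *Let $\zeta,\zeta'$ be local, $\|\mathbf C\|\le C$ and $p\ge2$. Then*
$$\|(\mathbb P_n-P)\zeta_j\|_{L_p}\le C_pn^{1/p-1/2},\qquad\|(\mathbb P_n-P)\zeta^\top\mathbf C\zeta'\|_{L_p}\le C_pn^{1/p}.$$
*If $\zeta,\zeta'$ are centered, then $\|\mathcal U\|_{L_2}\le CN^{1/2}/n$ and $\|\mathcal U\|_{L_p}\le C_pn^{2/p}N^{1/2}/n$.*

*Proof.* The first two bounds follow from Rosenthal's inequality, (A.9) and $MN\le n$.

Let $H$ be a kernel whose two conditional means vanish, and let $H_l^2=E\{H^2(W_1,W_2)|W_l\}$. Decoupling and the Rosenthal inequality for canonical U-statistics [9] give
$$\Big\|\sum_{i\ne k}H(W_i,W_k)\Big\|_{L_p}\le C_p\Big\{n\|H\|_{L_2}+n^{1/2+1/p}\sum_{l=1}^2\|H_l\|_{L_p}+n^{2/p}\|H\|_{L_p}\Big\}.$$
For our kernel, (A.9) gives $\|H\|_{L_2}^2\le CN$, $\|H_l\|_{L_p}^2\le C_pM$ and $\|H\|_{L_p}\le C_pM$. This proves the $L_p$ bound. The $L_2$ bound is a direct variance calculation. ∎

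Because $r\ge3$, each empirical average and U-statistic below is Lipschitz in $\theta$, with constant at most a power of $n$ times $\max_i(1+|\varepsilon_i|)^2$. Markov's inequality with large $p$, and a union bound over $j$ and over a net of polynomial size, turn such moment bounds into $\prec$ bounds. In particular, for bounded $g$, the entries of $(\mathbb P_n-P)gB_\theta B_\theta^\top$ are $O_\prec\{(M/n)^{1/2}\}$.

Let $\psi=RB_\theta$ and $S=\mathbb P_n\psi$. The vector $\psi$ is local, and it is centered for every $\theta$ by the normal equations. Hence $\dot\psi$ is centered too. By Lemma A.3(b), $\dot\psi/N$ is local.

**Lemma A.6.** *With probability tending to one, for all $\theta\in\Theta_0$, the function $\ell_n(\theta,\cdot)$ has a unique stationary point $\hat s_\theta=\tilde s_\theta+\gamma^\top B$, which is its maximizer. This holds for both the original and the modified $\mathcal B$, with the same $\hat s_\theta$. Moreover,*
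$$\max_j|\gamma_j|\prec n^{-1/2},\qquad\max_j|(\gamma-G_\theta^{-1}S)_j|\prec M^{1/2}/n .$$

*Proof.* With probability tending to one, $\mathbb P_nB_\theta B_\theta^\top$ is regular for all $\theta\in\Theta_0$. The modified criterion is then strongly concave in $s$. Put $\chi=\gamma^\top B_\theta$. The score equation reads $\hat G\gamma=S$, where
$$\hat G=\mathbb P_n\Big\{\int_0^1\mathcal B''(\tilde m+y\chi)\,dy\;B_\theta B_\theta^\top\Big\}$$
is regular. Lemma A.1(ii) and $\max_j|S_j|\prec n^{-1/2}$ give the first bound, and so $\|\chi\|_\infty\prec(M/n)^{1/2}$.

The banded matrix $\hat G-G_\theta$ therefore has entries $O_\prec\{(M/n)^{1/2}\}$. The identity $\gamma-G_\theta^{-1}S=G_\theta^{-1}(G_\theta-\hat G)\gamma$ gives the second bound.

By Lemma A.3(a), the fit stays in the interval on which $\mathcal B$ was not modified. It is thus a stationary point of the original criterion, which is strictly concave in $s$. ∎

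Let $\Lambda_n(\theta)$ be the $\theta$-gradient of $\ell_n$ at $(\theta,\hat s_\theta)$, and let $\mathcal U_n(\theta)=\mathcal U(\dot\psi,G_\theta^{-1},\psi)$.

**Lemma A.7.** *Uniformly on $\Theta_0$,*
$$\Lambda_n(\theta)=-D(\theta-\theta_0)+\mathbb P_n\varepsilon\xi^*+h^\kappa b+\mathcal U_n(\theta)+o_P(r_n+\Delta)+O(\Delta^2).\tag{A.10}$$
*Moreover,*
$$\mathcal U_n(\theta)\prec\frac{N^{3/2}}n,\qquad \mathcal U_n(\theta)-\mathcal U_n(\theta_0)\prec\Big(N\Delta+\frac1n\Big)\frac{N^{3/2}}n,\qquad\mathcal U_n(\theta_0)=Q_n^++o_P\Big(\frac{N^{3/2}}n\Big).\tag{A.11}$$

*Proof.* The score in $s$ vanishes at $\hat s_\theta$, in particular in the direction $\dot{\tilde s}_\theta$. Hence
$$\Lambda_n=\mathbb P_n\big[\{Y-\mu(\tilde m+\chi)\}(\dot{\tilde m}+\gamma^\top\dot B_\theta)\big].$$
We have $|\dot{\tilde m}|\le CN$, $\ \mathbb P_n\chi^2\prec N/n$ and $\|\gamma^\top\dot B_\theta\|_\infty\prec N(M/n)^{1/2}$. Taylor expansion gives
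$$\Lambda_n=\mathbb P_nR\dot{\tilde m}+\gamma^\top\mathbb P_n\dot\psi-\tfrac12\gamma^\top\mathbb P_n\big[\partial_\theta\{\mathcal B''(\tilde m)B_\theta B_\theta^\top\}\big]\gamma+O_\prec(p_n),\tag{A.12}$$
where $p_n=N^2M^{1/2}n^{-3/2}+N/n$. By (C5), $p_n\le n^{-\delta/2}r_n$, so $O_\prec(p_n)=o_P(r_n)$.

*The third term.* The matrix in this term is banded. Its mean $\dot G_\theta$ has bounded norm, and its entries fluctuate by $O_\prec\{N(M/n)^{1/2}\}$. Since $\|\gamma\|^2\prec N/n$, the term is $O_\prec(p_n)$.

*The second term.* We have $\max_j|\mathbb P_n\dot\psi_j|\prec Nn^{-1/2}$. By Lemma A.6, replacing $\gamma$ by $G_\theta^{-1}S$ costs $O_\prec(p_n)$. Separating the diagonal and using Lemma A.5,
$$(\mathbb P_n\dot\psi)^\top G_\theta^{-1}S=\mathcal U_n(\theta)+\frac1{2n}\operatorname{tr}(G_\theta^{-1}\dot\Sigma_\theta)+O_\prec(N/n).$$
The trace is $O(N)$ by Lemma A.3(d).

*The first term.* Write
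$$\mathbb P_nR\dot{\tilde m}=-\dot K_N(\theta)+\mathbb P_n\varepsilon\xi^*+(\mathbb P_n-P)(R\dot{\tilde m}-\varepsilon\xi^*).$$
By Lemma A.3, the last integrand is at most $C(1+|\varepsilon|)(h^{\nu/2}+N\Delta)$. By Rosenthal's inequality, the last term is $O_\prec\{n^{-1/2}(h^{\nu/2}+N\Delta)\}$. This is $o_P(r_n+\Delta)$ by (A.8) and $N\le n^{(1-\delta)/2}$. Lemmas A.3(c) and A.4 now give (A.10).

The first claim in (A.11) is Lemma A.5. For the second, note that $\psi_\theta-\psi_{\theta_0}$ and $(\dot\psi_\theta-\dot\psi_{\theta_0})/N$ are $N\Delta$ times centered local vectors. This follows from the Lipschitz bounds in Lemma A.3(b) and for the B-splines. Also, $\|G_\theta^{-1}-G_{\theta_0}^{-1}\|\le C\Delta$. Apply Lemma A.5 to the three terms of the telescoped difference.

Finally, at $\theta_0$ the vectors $\psi-\varepsilon B_\theta$ and $(\dot\psi-\varepsilon\dot B_\theta)/N$ are $h^\nu$ times centered local vectors, and $\|G_{\theta_0}-G_0\|\le Ch^\nu$. The $L_2$ bound in Lemma A.5 gives the third claim. ∎

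### A.5. Proof of Theorem 1

Write $\hat\Delta=\|\hat\theta-\theta_0\|$. At a consistent root, $\hat s=\hat s_{\hat\theta}$ and $\Lambda_n(\hat\theta)=0$ with probability tending to one. Lemma A.7 gives
$$\hat\Delta=O_P(n^{-1/2}+h^\kappa)+O_\prec(N^{3/2}/n),$$
so $\hat\Delta^2=o_P(h^\kappa+N/n)$. By Lemma A.3(a),
$$\hat\eta-\eta_0=e+(\gamma^\top B)\circ F+O(\hat\Delta).$$

By (A.7), $h^{-\kappa}\|e\|_\rho^2\to A\sum_\pm w(\pm e_1)\eta_0'(\pm1)^2$. By (A.6), $|\langle e,s\circ F\rangle|\le Ch^\nu\|e\|_\rho\|s\circ F\|_\rho$ for every spline $s$, so the cross term is negligible.

It remains to evaluate $\gamma^\top G_0\gamma$, which equals $\{1+o_P(1)\}\gamma^\top G_{\hat\theta}\gamma$ by Lemma A.3(d). Lemmas A.5 and A.6 give
$$\gamma^\top G_\theta\gamma=n^{-1}\operatorname{tr}(G_\theta^{-1}\Sigma_\theta)+O_\prec\{N^{1/2}/n+(M/n)^{1/2}N/n\}.$$
At $\hat\theta$ the trace is $\{\sigma^2+o_P(1)\}N$. Now (A.8) completes the proof. ∎

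### A.6. Proofs of Theorems 2 and 3

*Theorem 2(a).* The upper bound on $\Xi_n$ follows from Lemma A.5. For the lower bound, fix a unit vector $c_2$ and put $\mathcal K(t,t')=B'(t)^\top G_0^{-1}B(t')$. Then
$$nN^{-3/2}c_2^\top Q_n=n^{-1}\sum_{i<k}H(W_i,W_k),$$
where
$$H(W_1,W_2)=N^{-3/2}\varepsilon_1\varepsilon_2\{F'(U_1)c_2^\top V_1\,\mathcal K(T_1,T_2)+F'(U_2)c_2^\top V_2\,\mathcal K(T_2,T_1)\}.$$

Integrating out the errors weights each observation by $\sigma^2\rho$. Under this weighted product law, $V_1$ and $V_2$ are independent given $T_1,T_2$. The conditional variance of $F'(U_1)c_2^\top V_1$ is bounded below when $T_1\in[1/4,3/4]$. Since $E\{\rho\,\mathcal K(t,T)^2\}=B'(t)^\top G_0^{-1}B'(t)$, we obtain
$$EH^2\ge cN^{-3}\int_{1/4}^{3/4}\|B'(t)\|^2dt\ge c'.$$

For joint normality we follow the martingale argument of [10]. Let $g=c_1^\top\varepsilon\xi^*$ for a fixed vector $c_1$, and consider the martingale differences
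$$M_k=n^{-1/2}g(W_k)+n^{-1}\sum_{i<k}H(W_i,W_k).$$
Put $g_1(x)=E\{H(x,W)g(W)\}$ and $H^*(x,x')=E\{H(x,W)H(x',W)\}$. The sum of the conditional variances is
$$Eg^2+2n^{-3/2}\sum_i(n-i)g_1(W_i)+n^{-2}\sum_{i,l}\{n-\max(i,l)\}H^*(W_i,W_l).$$

By (A.9), the integral operator with kernel $H$ has operator norm $O(N^{-1/2})$ and Hilbert–Schmidt norm $O(1)$. Together with the fourth-moment bound in (A.9), this gives
$$Eg_1^2+EH^*(W_1,W_2)^2=O(1/N),\qquad EH^*(W_1,W_1)^2=O(M/N),\qquad EH^4=O(M^2).$$
The sum of the conditional variances therefore has mean $Eg^2+\frac12EH^2+o(1)$ and variance $o(1)$. Also,
$$\sum_kEM_k^4=O\{n^{-1}+M/(nN)+M^2/n^2\}\to0 .$$
Apply the martingale central limit theorem [11, Corollary 3.1] and the Cramér–Wold device along subsequences on which $\Xi_n$ converges.

*Theorem 2(b).* If $N^{5/2}\le n^{1-\delta}$, then (A.11) gives $\mathcal U_n(\hat\theta)=Q_n^++o_P(r_n+\hat\Delta)$. Insert this in (A.10). We first obtain $\hat\Delta=O_P(r_n)$, and then the stated expansion.

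By part (a), every subsequential limit of
$$r_n^{-1}(\mathbb P_n\varepsilon\xi^*+h^\kappa b+Q_n^+)\tag{A.13}$$
is Gaussian, possibly degenerate. If its covariance is zero, then $h^\kappa/r_n\to1$ and the limit is $b$. So, for $b\ne0$, no such limit has an atom at zero. This proves the last assertion.

*Theorem 3.* Sufficiency in (a) and (b) follows from Theorem 2.

For (c), fix $C$. On the event $\{\hat\Delta\le Cn^{-1/2}\}$ we have $N\hat\Delta\le Cn^{-\delta/2}$. Thus (A.11) gives $\mathcal U_n(\hat\theta)=Q_n^++o_P(r_n)$ on this event, under (C5) alone. If $\sqrt n\,r_n\to\infty$, then (A.10) shows that (A.13) is $o_P(1)$ on the event. No subsequential limit of (A.13) has an atom at zero, so the probability of the event tends to zero. This proves (c), and applying it to subsequences proves necessity in (b).

If $\hat\theta$ is efficient, then $\sqrt n\,r_n$ is bounded by (b). Take a subsequence along which $\sqrt n\,h^\kappa\to l_1$, $N^3/n\to l_2$ and $\Xi_n\to\Xi$. By Theorem 2, $\sqrt nD(\hat\theta-\theta_0)$ has the limit
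$$\mathcal N\{l_1b,\ \sigma^2D+l_2\operatorname{diag}(\Xi,0)\}.$$
Efficiency forces $l_1=l_2=0$. ∎

### A.7. Proofs of Propositions 1 and 2

*Proposition 1.* The functions $m_{\theta,s}$ in the constrained class are uniformly bounded. At each fixed accuracy, their sup-norm entropy is $O(N)=o(n)$. Truncation of $Y$ and Hoeffding's inequality give $\sup|\ell_n-E\ell_n|\to0$ in probability. Comparison with $(\theta_0,s^\circ)$ then shows that the fitted predictor converges to $m_0$ in $L_2(P)$, in probability.

By (C2), the squared distance between a predictor and $m_0$ is at least a constant times
$$\inf_g\int_\Omega\{\eta_0(\alpha_0^\top x)-g(\alpha^\top x)\}^2dx+(\beta-\beta_0)^\top\operatorname{Var}(Z)(\beta-\beta_0).$$
The first term is continuous in $\alpha$, as one sees by rotating $x$. It vanishes only at $\pm\alpha_0$. Otherwise, differentiation along a vector orthogonal to $\alpha$ but not to $\alpha_0$ would give $\eta_0'\equiv0$. Hence $\hat\theta$ is consistent.

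By Lemmas A.3 and A.6, $\|\hat s_{\hat\theta}\|_\infty<L$ with probability tending to one. The constrained maximizer therefore equals $(\hat\theta,\hat s_{\hat\theta})$, and it is an interior stationary point. ∎

*Proposition 2.* Put $\nu=2/(d+1)<1$. The density assumption gives $\tilde F(u)\asymp P(U\le u)\asymp(1+u)^{(d+1)/2}$. For small $h$, the function
$$y\mapsto h^{-\nu}\big|\eta_0\{\tilde F^{-1}(hy)\}-\eta_0(-1)\big|,\qquad 0\le y\le1,$$
is therefore increasing and lies between $cy^\nu$ and $Cy^\nu$.

By Helly's theorem, such functions form a compact subset of $L_2[0,1]$. This set contains no polynomial, so its distance from the polynomials of degree below $r$ is positive. The first knot interval alone thus contributes at least $c'h^{1+2\nu}$ to the squared error. ∎
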